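# A Sharp Threshold for Polarized Equilibria of Coevolving Actions and Opinions on a Common Undirected Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coevolutionary game of binary actions and continuous opinions of Liang, Ye, Zino, and Xia. Agents are identical, neither action has an intrinsic advantage, and actions and opinions share one weighted undirected network, row-stochastic and without self-loops. For anti-coordinating agents, we determine exactly the payoff weights $(\lambda,\beta)$ for which every such network has a polarized equilibrium. For all other weights we construct connected networks that have none. For each fixed rational choice of these other weights, deciding whether a network has one is NP-complete. For coordinating agents, the same problem is NP-complete for all rational weights. We also show that, whenever consensus is a strict equilibrium for anti-coordinating agents, there are networks with no equilibrium other than consensus.

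## 1 Introduction

What people do and what they think influence each other, and both are shaped by social contacts. Coevolutionary models describe this by giving each agent a binary action and a continuous opinion [1]. Dehghani Aghbolagh *et al.* [2] formulated such a model as a network game with coordinating agents. Liang *et al.* [3] extended it to anti-coordinating agents, who want to agree with their neighbors in opinion but differ from them in action. Later work treats control [4], [5] and social dilemmas [6].

A central outcome in these models is *polarization*: both actions are in use, and no agent's opinion opposes their own action. To our knowledge, the best existence results for general networks are [2, Theorem 2] and [3, Theorem 6]. Each assumes a partition of the network whose internal weights satisfy certain inequalities. This leaves two questions. When can the assumption on the network be dropped? When it cannot, is there an efficient test that is both necessary and sufficient?

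Without opinions, the answers are known. On an undirected network, a maximum cut is an equilibrium of the anti-coordination game in which both actions appear (see [7], [8]). Existence becomes NP-hard if the equilibrium must be strict [8], or in threshold games where agents count their own action [9]. For coordination games, the existence of a non-consensus equilibrium is the satisfactory partition problem, which Bazgan, Tuza, and Vanderpooten proved NP-complete [10]. These results do not settle the coevolutionary case. Opinions couple agents who are far apart, and they can end up opposed to the actions of a cut. The NP-completeness result of [4] concerns a different problem, the placement of a committed minority.

We answer both questions under the standing assumptions of [3, Theorem 6] (identical agents, unbiased actions, one undirected row-stochastic network), for networks without self-loops. Let $\lambda,\beta\in(0,1)$ be the payoff weights of actions and opinions. We make three contributions.

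First, anti-coordinating agents have a polarized equilibrium on every network if and only if

$$
\lambda>\tfrac13\quad\text{and}\quad \beta\le\beta^*(\lambda):=
\begin{cases}
\dfrac{3\lambda-1}{2\lambda^2+3\lambda-1}, & \tfrac13<\lambda<\tfrac12,\\[2mm]
\dfrac{1}{3-2\lambda}, & \tfrac12\le\lambda<1.
\end{cases}\tag{1}
$$

Second, at every rational point outside this region, deciding whether a polarized equilibrium exists is NP-complete. For coordinating agents this holds at every rational point. The problem thus jumps from trivial to NP-complete, as satisfiability does when the number of occurrences per variable grows [11].

Third, for every $\beta>1/(3-2\lambda)$, we construct networks of anti-coordinating agents whose only equilibria are the two consensus configurations.

Sections 2 and 3 set up notation and the model. Sections 4 and 5 state the results for the two types of agents, and Section 6 lists open questions. The main proofs are in the appendices.

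## 2 Preliminaries

### 2.1 Notation and Graph Theory

We write $\mathbf 1$ for the all-ones vector and $e_i$ for the $i$th unit vector. The function $\operatorname{sgn}$ acts entrywise. A vector with entries $\pm1$ is *balanced* if its entries sum to zero.

A *network* on $n\ge2$ agents is a nonnegative symmetric matrix $W\in\mathbb R^{n\times n}$ with $W\mathbf 1=\mathbf 1$ and zero diagonal. It is *connected* if the graph of its positive entries is connected.

### 2.2 Game Theory and Complexity

By an *equilibrium* we mean a pure Nash equilibrium. It is *strict* if every agent has a unique best response.

We use the NP-completeness of 3-SAT [12]. We also use the standard fact that a nonzero real polynomial of degree at most $\Delta$ cannot vanish on a whole grid having $\Delta+1$ values in each coordinate.

## 3 Model

### 3.1 Payoff Function

Agent $i$ chooses an action $x_i\in\{-1,+1\}$ and an opinion $y_i\in[-1,1]$. The following assumption is in force throughout.

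**Assumption 1.** All agents share the weights $\lambda,\beta\in(0,1)$ and the type $\varepsilon$, which is $+1$ for coordinating and $-1$ for anti-coordinating agents. Actions and opinions are observed on the same network $W$, and neither action has an intrinsic advantage.

This is Assumptions 1 and 3 of [3], with self-loops excluded. Put

$$
\mu=1-\lambda,\qquad \rho=\frac\lambda\mu,\qquad \theta=-\varepsilon\,\frac{1-\beta}{2\beta\mu}\neq0 .
$$

Up to an additive constant, the payoff of [3] is

$$
f_i=\frac{\varepsilon\lambda(1-\beta)}2\sum_j w_{ij}x_ix_j-\frac{\beta\mu}2\sum_j w_{ij}(y_i-y_j)^2-\frac{\beta\lambda}2(y_i-x_i)^2 .
$$

### 3.2 Update Rule and Equilibria

Given $x_i$, the unique best opinion is $y_i=\lambda x_i+\mu(Wy)_i$. With this opinion, $f_i$ equals $\beta\lambda\mu\,x_id_i$ plus terms that agent $i$ does not control, where

$$d=W(y-\theta x)$$

is the vector of *discriminants*. An activated agent therefore takes the action $\operatorname{sgn}d_i$, keeps their action if $d_i=0$, and adopts the corresponding opinion. This is the update rule of [3]. The zero diagonal is what makes it an exact best response.

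Define

$$
g(\sigma)=\frac{\lambda\sigma}{1-\mu\sigma}-\theta\sigma=(\lambda-\theta)\sigma+\lambda\sum_{k\ge2}\mu^{k-1}\sigma^k .\tag{2}
$$

**Proposition 1.** *A state $(x,y)$ is an equilibrium if and only if*

$$
y=\lambda(I-\mu W)^{-1}x\quad\text{and}\quad x_i\,(g(W)x)_i\ge0\ \text{ for all } i.\tag{3}
$$

*Proof.* All opinions are optimal exactly when $y=\lambda x+\mu Wy$. The solution lies in $[-1,1]^n$ because $\lambda(I-\mu W)^{-1}$ is row-stochastic. For this $y$ we have $d=g(W)x$. ∎

The *consensus configurations* are $x=y=\mathbf 1$ and $x=y=-\mathbf 1$. Since $g(1)=1-\theta$, they are equilibria if and only if $\theta\le1$, and strict if and only if $\theta<1$.

**Definition 1** ([3]). A state is *polarized* if $x\ne\pm\mathbf 1$ and $x_iy_i\ge0$ for all $i$.

We call an action vector $x$ *stable* if it satisfies the inequalities in (3). We call it *polarizing* if, in addition, the state given by (3) is polarized. These two notions make sense for every row-stochastic matrix, symmetric or not, and are invariant under $x\mapsto-x$.

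For fixed $(\lambda,\beta,\varepsilon)$, POLARIZATION is the problem of deciding whether a given network with rational entries has a polarized equilibrium.

## 4 Results for Coordinating Agents

Coordinating agents have $\theta<0$, so consensus is always a strict equilibrium. Whether they can also be polarized is hard to decide.

**Theorem 1.** *Under Assumption 1, fix $\varepsilon=+1$ and any rational $\lambda,\beta$. Then POLARIZATION is NP-complete. This holds even for connected networks whose entries have a common denominator bounded by a polynomial in $n$.*

*Proof.* See Appendix D. ∎

## 5 Results for Anti-coordinating Agents

### 5.1 Consensus Equilibria

For $\varepsilon=-1$, the condition $\theta<1$ reads $\beta>1/(3-2\lambda)$. This is the inequality under which [3, Theorem 5] obtains a consensus equilibrium. Throughout this range, a suitable network eliminates every other equilibrium.

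**Theorem 2.** *Under Assumption 1, let $\varepsilon=-1$.*

1. *If $\beta\le1/(3-2\lambda)$, every network has an equilibrium in which both actions are used.*
2. *If $\beta>1/(3-2\lambda)$, there are arbitrarily large connected networks whose only equilibria are the two consensus configurations.*

*Proof.* See Appendix B. ∎

### 5.2 Polarized Equilibria

Polarization can fail for a second reason: some agent may be forced to act against their own opinion. Together, the two obstructions give the exact threshold.

**Theorem 3.** *Under Assumption 1, let $\varepsilon=-1$.*

1. *If (1) holds, every network has a polarized equilibrium, and every equilibrium that is not a consensus configuration is polarized. If moreover $\beta<\beta^*(\lambda)$, all equilibria are polarized.*
2. *If (1) fails, there are arbitrarily large connected networks with no polarized equilibrium.*

*Proof.* See Appendix C. ∎

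**Remark 1.** Suppose that every agent is activated infinitely often and that the trajectory converges. Passing to the limit in the update rule gives (3). Hence, for $\lambda>1/3$ and $\beta<\beta^*(\lambda)$, the limit is polarized whatever the network and the initial state. On the networks of Theorem 2(2), it is always a consensus. We make no claim about convergence itself.

**Example 1.** In [3], polarization is illustrated on a complete bipartite graph with $\lambda=0.7$ and $\beta=0.6$. Since $\beta^*(0.7)=0.625$, every equilibrium on every network is polarized at these values.

**Example 2.** On the triangle, the only candidate up to symmetry is $x=(1,1,-1)$. Here

$$
y_3=\frac{1-3\lambda}{3-\lambda},\qquad d_3=\frac{1+\lambda}{3-\lambda}-\theta .
$$

The third agent abandons their action if $\theta<(1+\lambda)/(3-\lambda)$, and holds an opinion opposed to it if $\lambda<1/3$. Both obstructions thus occur with three agents, although larger networks are needed to reach the curve $\beta^*$.

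### 5.3 Complexity

When (1) holds, every instance of POLARIZATION has the answer yes. Everywhere else the problem is hard.

**Theorem 4.** *Under Assumption 1, fix $\varepsilon=-1$ and rational $\lambda,\beta$ for which (1) fails. Then POLARIZATION is NP-complete. This holds even for connected networks whose entries have a common denominator bounded by a polynomial in $n$.*

*Proof.* See Appendix D. ∎

**Remark 2.** For a given partition, (3) is an exact test that requires solving one linear system. Theorems 1 and 4 show that, unless P = NP, no polynomial-time criterion can tell whether a suitable partition exists. The hardness does not rest on ties. Each network in the reduction either has no polarized equilibrium, or has one with $x_id_i>0$ and $x_iy_i>0$ for all $i$. Both properties survive sufficiently small changes of the network. The degrees of the polynomials in the reduction depend on the fixed parameters.

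## 6 Conclusion

Under Assumption 1, the structural hypothesis in the existence theorem for polarized equilibria of [3] can be removed exactly in region (1). At rational points outside that region, and at all rational points for coordinating agents, it cannot be replaced by an exact polynomial-time test unless P = NP. Our constructions are dense and weighted. We leave open the corresponding thresholds for i) unweighted regular graphs, ii) networks of bounded degree, and iii) games in which one action has an advantage.

## Appendix A: From Templates to Networks

A *template* is a nonnegative symmetric $r\times r$ matrix $C$, with $r\ge4$, zero diagonal, and positive row sums. Its stable and polarizing vectors are those of the row-stochastic matrix $B=\operatorname{diag}(C\mathbf 1)^{-1}C$.

The matrix $B$ need not be symmetric. The usual blow-up, which replaces each node by a class of identical agents, restores symmetry. However, it may create equilibria in which a class splits between the two actions. The next lemma controls these. For an action vector $x$, let $m=m(x)\in[-1,1]^r$ list the average action in each class.

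**Lemma 1.** *Let $C^0$ be a template. After relabeling its nodes, there are positive integers $\nu_1,\dots,\nu_r$, with $\nu_1>\nu_2$, for which the following holds. Let $\gamma\in\{1,2\}$, let $T$ be a sufficiently large multiple of $4\nu_1$, and put*

$$N_a=T\nu_a\quad(a<r),\qquad N_r=T\nu_r+\gamma .$$

*Then there is a network $W_0$ with classes of sizes $N_1,\dots,N_r$, zero within each class and constant and positive between any two classes, such that for every action vector $x$:*

- *(a) If $m$ is a constant vector, then either $x=\pm\mathbf 1$, or $\gamma=2$ and $m=0$.*
- *(b) If $m$ is not constant, then $g(W_0)x$ is constant on each class and has no zero entry.*
- *(c) If $m$ is not constant and $x$ is stable (polarizing) for $W_0$, then $m\in\{\pm1\}^r$ and $m$ is stable (polarizing) for $C^0$.*

*For fixed $C^0$ and rational $\lambda,\beta$, the network $W_0$ is computable in time $T^{O(1)}$. Its entries have a common denominator of size $T^{O(1)}$, and the entries in (b) have absolute value at least $T^{-O(1)}$.*

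*Proof.* **Step 1: class sizes.** A vector that is not stable, or a nonconstant vector that is not polarizing, strictly violates an inequality that depends continuously on $B$. There are finitely many action vectors. Hence a sufficiently small perturbation of $B$ creates no new stable or polarizing vectors.

By perturbing, scaling, and relabeling, we may therefore assume that $C^0$ has positive integer off-diagonal entries and row sums $\nu_a$ with $\nu_1>\nu_2$.

Every prime factor of $N_1$ divides $T$, and $4$ divides $T$. Hence $\gcd(N_1,N_r)=\gamma$. If the same fraction of each class plays $+1$, that fraction is a multiple of $1/\gamma$. This proves (a).

**Step 2: a family of networks.** Form $C^1$ from $TC^0$ by adding $\gamma/2$ to the edges $\{1,r\}$ and $\{2,r\}$ and subtracting $\gamma/2$ from the edge $\{1,2\}$. Its row sums are the $N_a$. For distinct nodes $a,a',b,b'$, let

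$$Z=(e_a-e_{a'})(e_b-e_{b'})^\top+(e_b-e_{b'})(e_a-e_{a'})^\top .$$

This matrix is symmetric, has zero diagonal and zero row sums, and satisfies

$$(Zv)_a=v_b-v_{b'}.\tag{4}$$

Put $C(t)=C^1+\sum_Zt_ZZ$, with each $t_Z\in[0,1]$. Let $D=\operatorname{diag}(N_1,\dots,N_r)$ and $B(t)=D^{-1}C(t)$. As $T\to\infty$, we have $C(t)/T\to C^0$ uniformly in $t$. For large $T$, then, $C(t)$ has off-diagonal entries at least $1$, and each of its stable (polarizing) vectors is stable (polarizing) for $C^0$.

Let $W_0$ give weight $c_{ab}(t)/(N_aN_b)$ to each pair of agents from classes $a$ and $b$. This is a network. For $i$ in class $a$ and $k\ge1$, we have $(W_0^kx)_i=(B(t)^km)_a$. Therefore

$$(g(W_0)x)_i=(g(B(t))m)_a=:\phi_{a,m}(t).\tag{5}$$

**Step 3: for nonconstant $m$, the rational function $\phi_{a,m}$ is not identically zero.** Suppose that it is. With $R(t)=(D-\mu C(t))^{-1}$, we have

$$g(B(t))=\rho\,(R(t)D-I)-\theta B(t).\tag{6}$$

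Restrict to a line $C^1+sZ$ and take $s$ purely imaginary. The matrix $D-\mu C^1$ is positive definite by diagonal dominance, and $sZ$ is skew-Hermitian. Hence $R$ exists and is bounded uniformly in $s$, which gives

$$\phi_{a,m}=-\theta s\,(Zm)_a/N_a+O(1)\qquad(|s|\to\infty).$$

Thus $(Zm)_a=0$ for every $Z$. By (4), all entries of $m$ other than $m_a$ are equal. So $m$ is a constant vector plus a nonzero multiple of $e_a$.

We have $g(B(t))\mathbf 1=(1-\theta)\mathbf 1$, and $B(t)$ has zero diagonal. By (6), the entry $R_{aa}(t)$ must therefore be constant. Its coefficient of $s^2$ along $C^1+sZ$ is

$$\mu^2(Zv)^\top R(0)(Zv),\qquad v=R(0)e_a .$$

Since $R(0)$ is positive definite, $Zv=0$ for every $Z$, and $v$ is constant by (4). But then $e_a=(D-\mu C^1)v$ is a multiple of $(N_1,\dots,N_r)^\top$, which is impossible.

**Step 4: choice of $t$.** For nonconstant $m$, the function $\phi_{a,m}(t)\det(D-\mu C(t))$ is a nonzero polynomial of degree at most $r+1$. Take the product over all $a$ and all attainable nonconstant $m$. Its degree is at most $\Delta=r(r+1)\prod_a(N_a+1)$. It is therefore nonzero at some $t$ with coordinates in $\{0,1/\Delta,\dots,1\}$. Fixing this $t$ gives (b).

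If $x$ is stable and $m$ is nonconstant, (b) forces each class to be unanimous. Then $(W_0^kx)_i=(B(t)^km)_a$ also holds for $k=0$. So both the opinions and the discriminants agree with those of $m$ under $B(t)$. This gives (c).

Finally, $r$ is fixed. The grid has $T^{O(1)}$ points and can be searched exhaustively, and $2\Delta\prod_aN_a$ is a common denominator for $W_0$. For rational $\lambda,\beta$, Cramer's rule shows that the numbers (5) are rationals with denominators $T^{O(1)}$. ∎

## Appendix B: Proof of Theorem 2

**Part 1.** Let $\theta\ge1$. We adapt the maximum-cut argument. The matrix $J=g(W)$ is symmetric, and (2) gives $J_{ii}\ge\lambda\mu\sum_jw_{ij}^2>0$.

Let $x$ maximize $x^\top Jx$ over $\{\pm1\}^n$. Reversing $x_i$ changes this quantity by $4J_{ii}-4x_i(Jx)_i\le0$, so $x$ is stable. The maximum is at least the average over all action vectors, which is $\operatorname{tr}J>0$. Since $\mathbf 1^\top J\mathbf 1=n(1-\theta)\le0$, we have $x\ne\pm\mathbf 1$.

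**Part 2.** This follows from Lemma 1 with $\gamma=1$, applied to the template in the next lemma. The lemma also covers coordinating agents.

**Lemma 2.** *If $\theta<1$, there is a template whose only stable vectors are $\pm\mathbf 1$.*

*Proof.* **Case $\theta\le\lambda$.** Take the complete graph on five nodes. Let $x\neq\pm\mathbf 1$ have mean $\bar x$. By symmetry we may assume $\bar x\ge1/5$. The vector $x-\bar x\mathbf 1$ is an eigenvector of $B$ with eigenvalue $-1/4$, and

$$g(-\tfrac14)=\tfrac14\Big(\theta-\frac{4\lambda}{4+\mu}\Big)\le\frac{\lambda\mu}{4(4+\mu)}<\frac{\mu}{16}.$$

A node with $x_i=-1$ therefore has

$$d_i=(1-\theta)\bar x-g(-\tfrac14)(1+\bar x)>\frac\mu5-\frac\mu8>0 .$$

So $x$ is not stable.

**Case $\lambda<\theta<1$.** Put

$$\kappa=\frac{1-\theta}{\theta-\lambda},\qquad \omega=2\kappa+4,$$

and fix an integer $k\ge2$ with $\kappa(k-1)\ge\omega+6$. Let $Q$ be the weighted adjacency matrix of the disjoint union of

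- a star with $k$ leaves and edges of weight $\omega$, and
- a large number of pairs, each joined by an edge of weight $\omega+4$.

Let $r$ be the number of nodes, and take $C=\mathbf 1\mathbf 1^\top-I+Q$, with row sums $\nu_i$. Below, $r$ is large and the implied constants do not depend on $r$ or $x$.

Suppose that $x\ne\pm\mathbf 1$ is stable, with opinions $y$. We may assume $M:=\mathbf 1^\top x\ge0$.

From $\nu^\top B=\nu^\top$ and $y=\lambda x+\mu By$, we get $\nu^\top y=\nu^\top x$. The nodes in pairs have $\nu_i=r+\omega+3$, and the other $k+1$ nodes have $\nu_i=r+O(1)$. Hence $\mathbf 1^\top y=M+O(1/r)$. It follows that $(Cy)_i=O(1+M)$, and so $y_i=\lambda x_i+O((1+M)/r)$. Substituting into $\nu_id_i=(C(y-\theta x))_i$ gives

$$\frac{\nu_id_i}{\theta-\lambda}=\kappa M+x_i-(Qx)_i+O\Big(\frac{1+M}r\Big).$$

Some node plays $-1$ and so has $d_i\le0$. This forces $M=O(1)$. For large $r$ the error term is then less than $1$ in absolute value, and stability implies

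$$x_i(Qx)_i<\kappa Mx_i+2\quad\text{for all } i.\tag{7}$$

Let $i$ be a leaf or a member of a pair. Let $j$ be its only neighbor in $Q$, and let $w\in\{\omega,\omega+4\}$ be the weight of that edge. Then (7) gives two rules:

- (R1) If $x_i=-1$, then $x_j=+1$ and $\kappa M<w+2$.
- (R2) If $x_i=x_j=+1$, then $\kappa M>w-2$.

By (R1), each pair has a nonnegative sum. Since $M=O(1)$ and there are many pairs, some pair contains a $-1$. Hence $\kappa M<\omega+6$, and so $M<k-1$. Some leaf must therefore play $-1$. By (R1), the center plays $+1$ and

$$\kappa M<\omega+2 .$$

By (R2), no pair plays $(+1,+1)$. So all pairs sum to zero, and the leaves sum to $M-1\ge-1$. As $k\ge2$, some leaf plays $+1$. Now (R2) gives $\kappa M>\omega-2>2\kappa$, so $M\ge3$.

On the other hand, (7) at the center gives

$$\omega(M-1)<\kappa M+2<\omega+4<2\omega,$$

so $M<3$. This contradiction proves the lemma. ∎

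## Appendix C: Proof of Theorem 3

For $\varepsilon=-1$, the inequality $\theta(2\rho-1)\ge\rho^2$ is equivalent to $(1-\beta)(3\lambda-1)\ge2\beta\lambda^2$. Thus (1) says that

$$\big[\rho\ge1\ \text{ and }\ \theta\ge1\big]\quad\text{or}\quad\big[\rho<1\ \text{ and }\ \theta(2\rho-1)\ge\rho^2\big].\tag{8}$$

The second alternative implies $\theta>1$, because $\rho^2>2\rho-1>0$ there.

**Part 1.** Assume (8). By Theorem 2(1), every network has an equilibrium that uses both actions. If $\beta<\beta^*(\lambda)$, then $\theta>1$ and consensus is not an equilibrium. It remains to show that $x_iy_i\ge0$ at every equilibrium.

Since $x_iy_i\ge\lambda-\mu\|y\|_\infty$, it suffices to prove $\|y\|_\infty\le\rho$. This is clear if $\rho\ge1$. Let $\rho<1$, and suppose, using the sign symmetry, that $P:=\max_iy_i\in(\rho,1]$.

Every agent playing $-1$ has opinion at most $\mu P-\lambda=P-\lambda(1+P)$. So the maximum is attained by an agent $i$ playing $+1$, for whom $(Wy)_i=(P-\lambda)/\mu$. Let $q$ be the total weight that $i$ gives to agents playing $-1$. Stability of $i$ and the bound on their opinions give

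$$\theta(1-2q)\le\frac{P-\lambda}\mu\le P-q\lambda(1+P).$$

The right inequality says that $q\le(1-P)/(\mu(1+P))$. Inserting this into the left one yields

$$\psi(P):=(P-\lambda)(1+P)-\theta\big[\mu(1+P)-2(1-P)\big]\ge0 .$$

However, $\psi$ is convex, and

$$\psi(\rho)=\rho^2-\theta(2\rho-1)\le0,\qquad \psi(1)=2\mu(1-\theta)<0 .$$

Hence $\psi<0$ on $(\rho,1]$, a contradiction.

**Part 2.** If $\theta<1$, apply Theorem 2(2). In the remaining case, apply Lemma 1 with $\gamma=1$ to the following template.

**Lemma 3.** *If $\theta\ge1$, $\rho<1$, and $\theta(2\rho-1)<\rho^2$, there is a template with no polarizing vector.*

*Proof.* Let $p\in(0,1)$ and $q=1-p$. Take a clique on $k\ge3$ nodes with edge weights $p/(k-1)$. Add a hub, node $0$, joined to each clique node with weight $q$.

By symmetry we may assume $x_0=-1$. Let $\bar x,\bar y,\bar d$ denote averages over the clique. The opinion equations give

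$$y_0=\mu\bar y-\lambda,\qquad \bar y=\lambda\bar x+\mu(p\bar y+qy_0).$$

Therefore

$$\bar y=\frac{\bar x-\mu q}{1+\mu q},\qquad \bar d(\bar x)=\frac{\bar y-\lambda\bar x}\mu-\theta(p\bar x-q).$$

The function $\bar d$ is affine in $\bar x$, and $\bar d(-1)=\theta-1\ge0$.

At $p=\rho$ and $\bar x=1$, we find $\bar y=\rho$ and $\bar d(1)=\rho^2-\theta(2\rho-1)>0$. Fix $p$ slightly larger than $\rho$, so that $\bar d(1)$ remains positive. There are three cases.

- If $\bar x=-1$, then $x=-\mathbf 1$.
- If $\bar x=1$, then $\bar y>\rho$. So $y_0>0$, although $x_0=-1$.
- Let $-1<\bar x<1$. The vector with entries $x_j-\bar x$ on the clique and $0$ at the hub is an eigenvector of $B$ with eigenvalue $\sigma=-p/(k-1)$. A clique node with $x_j=-1$ therefore has
$$d_j=\bar d(\bar x)-g(\sigma)(1+\bar x)\ge(1+\bar x)\Big(\tfrac12\bar d(1)-g(\sigma)\Big).$$
Since $g(\sigma)\to0$ as $k\to\infty$, we can fix $k$ so that the last factor is positive. Then $x$ is not stable.

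In no case is $x$ polarizing. ∎

## Appendix D: Proof of Theorems 1 and 4

Membership in NP follows from Proposition 1, with $x$ as the certificate.

For hardness, Lemma 2 or Lemma 3 supplies a fixed template with no polarizing vector. We apply Lemma 1 with $\gamma=2$, so that polarization requires every class to be balanced. We then perturb the network so that balance requires a given 3-SAT formula to be satisfied.

**Step 1: encoding the formula.** Put

$$N=N_1,\qquad \ell=N_2/2,\qquad k=(N_1-N_2)/4,$$

so that $N=2\ell+4k$. Choose $T$ linear in the size of the formula and large enough that $N\ge35$, $\ell$ exceeds the number of variables, and $k$ is at least the number of clauses. After adding unused variables and repeating clauses, there are exactly $\ell-1$ variables and $k$ clauses.

A vector $\xi=(\xi_0,\dots,\xi_{\ell-1})\in\{\pm1\}^\ell$ encodes the assignment in which variable $j$ is true if $\xi_j=\xi_0$. To each clause associate the linear form

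$$L(\xi)=2\xi_0\pm\xi_{j_1}\pm\xi_{j_2}\pm\xi_{j_3},$$

with minus signs for negated variables. The clause is satisfied if and only if $\operatorname{sgn}L(\xi)=\xi_0$.

Let $H$ be the integer $N\times\ell$ matrix whose rows are the following linear forms:

- for each $j$, two rows $N^2\xi_j$ and $-N^2\xi_j$, labeled $j+$ and $j-$;
- for each clause, four *clause rows* $L$, $\;6\xi_0-L$, $\;-3\xi_0$, $\;-3\xi_0$.

The columns of $H$ sum to zero. Each clause row has $1$-norm at most $7$ and takes odd values on sign vectors. The four rows of a clause have total $1$-norm at most $18$. The row $6\xi_0-L$ always has sign $\xi_0$, so the four signs sum to $\operatorname{sgn}L(\xi)-\xi_0$. Consequently,

$$\operatorname{sgn}(H\xi)\text{ is balanced}\iff\xi\text{ satisfies the formula}.\tag{9}$$

Fix one clause row $*$, let $\eta=1/(2N)$, and put

$$G=H+\eta\,(e_*-\mathbf 1/N)\,\mathbf 1^\top .$$

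The columns of $G$ also sum to zero. We need two facts.

**(F1)** *If $\xi$ is a sign vector and $\|\zeta-\xi\|_\infty\le1/14$, then $\operatorname{sgn}(G\zeta)=\operatorname{sgn}(H\xi)$.*

Indeed, each entry of $H\zeta$ has the required sign and absolute value at least $1/2$. Each entry of $(G-H)\zeta$ has absolute value at most $\frac{15}{14}\eta\ell<1/2$.

**(F2)** *If $u\in\{\pm1\}^N$ is balanced and $z=G^\top u$, then for every $j$,*

$$|z_j|\ge\eta,\qquad |z_j-N^2(u_{j+}-u_{j-})|\le5N .$$

Indeed, $z=H^\top u+\eta u_*\mathbf 1$, the vector $H^\top u$ is integral, and $18k+\eta\le5N$.

In particular, since $N\ge35$, a balanced $u$ with $u_{j\pm}=\pm\xi_j$ for all $j$ satisfies

$$\|z/(2N^2)-\xi\|_\infty\le1/14 .\tag{10}$$

**Step 2: the network.** Let $S=\begin{pmatrix}I\\-I\end{pmatrix}\in\mathbb R^{2\ell\times\ell}$, so that $S^\top S=2I$. For each class $a\ge3$, fix a balanced vector $h_a\in\{\pm1\}^{N_a}$. Define a symmetric matrix $E$, in blocks indexed by classes, by

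$$E_{12}=GS^\top,\qquad E_{21}=SG^\top,\qquad E_{ab}=h_ah_b^\top\quad(a,b\ge3,\ a\ne b).$$

All other blocks are zero. Every block has zero row and column sums, so $E\mathbf 1=0$ and $W_0E=EW_0=0$.

Let $W=W_0+\tau E$, where $\tau\neq0$ is small and $\tau(\lambda-\theta)\ge0$. Then $W^s=W_0^s+\tau^sE^s$ for all integers $s\ge1$, and (2) gives

$$g(W)=g(W_0)+(\lambda-\theta)\tau E+\lambda\mu\tau^2E^2+O(\|\tau E\|^3).$$

Put $F=E$ if $\theta\ne\lambda$, and $F=E^2$ if $\theta=\lambda$. The entries of $E$ are multiples of $1/(2N^2)$ and have size $T^{O(1)}$. Thus every nonzero entry of $Fx$ has absolute value at least $1/(4N^4)$. Together with the bounds in Lemma 1, this lets us take $|\tau|=T^{-K}$, for a large constant integer $K$, so that the following hold.

- (i) $W$ is a connected network.
- (ii) If $m(x)$ is not constant, then $\operatorname{sgn}(g(W)x)=\operatorname{sgn}(g(W_0)x)$.
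- (iii) If $m(x)=0$, so that $W_0x=0$, then $(g(W)x)_i$ has the sign of $(Fx)_i$ whenever the latter is nonzero. Moreover, the opinions $y=\lambda(I-\mu\tau E)^{-1}x$ satisfy $x_iy_i>0$ for all $i$.

The network has $n=\Theta(T)$ agents, is computed in polynomial time, and has a polynomially bounded common denominator.

Let $u$ and $v$ be the restrictions of $x$ to classes 1 and 2, and let $z=G^\top u$. On these two classes,

$$Ex=(GS^\top v,\ Sz),\qquad E^2x=(2Gz,\ SG^\top GS^\top v).\tag{11}$$

**Step 3: a polarized equilibrium gives a satisfying assignment.** Let $x$ be polarizing for $W$.

Suppose that $m(x)$ is not constant. By (ii) and Lemma 1(b), $x$ is constant on each class, so $Ex=0$. Then $x$ has the same opinions and discriminants under $W_0$ as under $W$. This contradicts Lemma 1(c). Hence $m(x)=0$ by Lemma 1(a), and (iii) gives $x_i(Fx)_i\ge0$ for all $i$.

By (F2), $\xi:=\operatorname{sgn}z$ has no zero entry. We claim that $u=\operatorname{sgn}(H\xi)$.

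If $\theta\ne\lambda$, then (11) on class 2 forces $v=S\xi$. On class 1 we then have $Fx=2G\xi$, and (F1) proves the claim.

If $\theta=\lambda$, then $Fx=2Gz$ on class 1, and

$$(Gz)_{j\pm}=\pm N^2z_j-\frac\eta N\mathbf 1^\top z .$$

Since $2\ell\le N-4$, (F2) gives $|\mathbf 1^\top z|\le\ell(2N^2+5N)<N^3$. The second term is therefore smaller in absolute value than $\eta N^2\le N^2|z_j|$. This forces $u_{j\pm}=\pm\xi_j$. Now (10) and (F1) prove the claim.

Since $u$ is balanced, (9) shows that $\xi$ satisfies the formula.

**Step 4: a satisfying assignment gives a polarized equilibrium.** Let $\xi$ satisfy the formula. Define $x$ to be $u=\operatorname{sgn}(H\xi)$ on class 1, $v=S\xi$ on class 2, and $h_a$ on each class $a\ge3$. By (9), $m(x)=0$. By (iii), it suffices to show that $\operatorname{sgn}(Ex)=\operatorname{sgn}(E^2x)=x$.

On a class $a\ge3$, both $Ex$ and $E^2x$ are positive multiples of $h_a$, because $r\ge4$. On classes 1 and 2, (11) gives

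$$Ex=(2G\xi,\ Sz),\qquad E^2x=(2Gz,\ 2SG^\top G\xi).$$

By (10) and (F1), we have $\operatorname{sgn}z=\xi$ and $\operatorname{sgn}(G\xi)=\operatorname{sgn}(Gz)=u$.

It remains to check that $\operatorname{sgn}(G^\top G\xi)=\xi$. The vector $w=G\xi$ has zero sum, so $G^\top w=H^\top w+\eta w_*\mathbf 1$. We have $w_{j+}-w_{j-}=2N^2\xi_j$, and $|w_i|\le8$ on clause rows. Hence

$$|(G^\top w)_j-2N^4\xi_j|\le8(18k+\eta)\le40N<2N^4 .$$

Thus $x$ gives a polarized equilibrium with $x_id_i>0$ and $x_iy_i>0$ for all $i$. This proves Theorems 1 and 4, and the strictness claim in Remark 2. ∎

## References

[1] L. Zino, M. Ye, and M. Cao, "A two-layer model for coevolving opinion dynamics and collective decision-making in complex social systems," *Chaos*, vol. 30, no. 8, 083107, 2020.

[2] H. Dehghani Aghbolagh, M. Ye, L. Zino, Z. Chen, and M. Cao, "Coevolutionary dynamics of actions and opinions in social networks," *IEEE Trans. Autom. Control*, vol. 68, no. 12, pp. 7708–7723, 2023.

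[3] H. Liang, M. Ye, L. Zino, and W. Xia, "Coevolution of actions and opinions in networks of coordinating and anti-coordinating agents," *IFAC J. Syst. Control*, vol. 33, 100325, 2025. Numbering follows arXiv:2505.03078.

[4] R. Raineri, M. Ye, and L. Zino, "Controlling a social network of individuals with coevolving actions and opinions," arXiv:2504.06913, 2025.

[5] R. Raineri, M. Ye, and L. Zino, "On a closed-loop controller for the coevolutionary model of actions and opinions via broadcasting information," arXiv:2609.22986, 2026.

[6] E. C. Davidson, L. Zino, M. Cao, and M. Ye, "Modelling the coevolution of opinion dynamics and decision making in social dilemmas," arXiv:2604.08840, 2026.

[7] Y. Bramoullé, "Anti-coordination and social interactions," *Games Econ. Behav.*, vol. 58, no. 1, pp. 30–49, 2007.

[8] J. Kun, B. Powers, and L. Reyzin, "Anti-coordination games and stable graph colorings," in *Symp. Algorithmic Game Theory*, 2013. arXiv:1308.3258.

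[9] Z. Qiu, C. Chen, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, R. E. Stearns, and A. Vullikanti, "Networked anti-coordination games meet graphical dynamical systems: Equilibria and convergence," arXiv:2301.02889, 2023.

[10] C. Bazgan, Z. Tuza, and D. Vanderpooten, "The satisfactory partition problem," *Discrete Appl. Math.*, vol. 154, no. 8, pp. 1236–1245, 2006.

[11] J. Kratochvíl, P. Savický, and Z. Tuza, "One more occurrence of variables makes satisfiability jump from trivial to NP-complete," *SIAM J. Comput.*, vol. 22, no. 1, pp. 203–210, 1993.

[12] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.
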